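# A NOTE ON THE MODIFIED MAD AND THE STAHEL–DONOHO ESTIMATOR: A PROOF BY COUNTING

Claude

*Autonomous unpublished manuscript*

> Gather and Hilker (1997) found the finite sample breakdown point of the median paired with a modified MAD. From results of Tyler (1994) they deduced that two of the modifications give the Stahel–Donoho estimator the maximal breakdown point at samples in general position. We obtain both results from one short argument, which uses only two facts about intervals containing a given number of observations. It gives the exact breakdown point in every dimension, for positive weight functions with the usual decay and for every sample whose modified MAD is positive in all directions. No earlier breakdown result is used.

*AMS subject classifications.* Primary 62F35; secondary 62H12.

*Key words and phrases.* Breakdown point, modified MAD, outlyingness, Stahel–Donoho estimator.

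The estimator of Stahel (1981) and Donoho (1982) downweights an observation that lies far from the center of some projection of the data, measured in units of a univariate scale. Its breakdown point depends on very few properties of the center and the scale. We begin by isolating them.

Fix $k\in\{0,\dots,n-1\}$ and put

$$h=\lfloor (n+k)/2\rfloor+1,\qquad\text{so that } n/2<h\le n .$$

For a sample $Z=(z_1,\dots,z_n)$ in $\mathbb R$, let $\operatorname{med}(Z)$ be the mean of the order statistics $z_{(\lceil n/2\rceil)}$ and $z_{(\lfloor n/2\rfloor+1)}$. Let $d_{(1)}\le\dots\le d_{(n)}$ be the ordered values of $|z_i-\operatorname{med}(Z)|$. The modified MAD of Gather and Hilker (1997) is

$$\operatorname{mad}_k(Z)=\big(d_{(\lceil (n+k)/2\rceil)}+d_{(h)}\big)/2 .$$

Sample points are always counted with multiplicity. All proofs are in the Appendix.

**LEMMA 1.** *Let $\mu=\operatorname{med}(Z)$ and $\sigma=\operatorname{mad}_k(Z)$.*

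(a) *The interval $[\mu-2\sigma,\mu+2\sigma]$ contains at least $h$ points of $Z$.*

(b) *Every closed interval containing at least $h$ points of $Z$ contains $\mu$ and has length at least $\sigma$.*

Now let $Y=(y_1,\dots,y_n)$ be a sample in $\mathbb R^p$, $p\ge1$. For a unit vector $a$ write $\mu_a=\operatorname{med}(a'Y)$ and $\sigma_a=\operatorname{mad}_k(a'Y)$. The outlyingness of $y_i$ is

$$r_i=\sup_{\|a\|=1}|a'y_i-\mu_a|/\sigma_a ,$$

where $0/0=0$ and $b/0=\infty$ for $b>0$. The Stahel–Donoho statistics are the affine equivariant pair

$$t=\frac{\sum_i w_1(r_i)\,y_i}{\sum_i w_1(r_i)},\qquad V=\frac{\sum_i w_2(r_i)\,(y_i-t)(y_i-t)'}{\sum_i w_2(r_i)} .$$

We assume that $w_1$ and $w_2$ are bounded away from zero on bounded subsets of $[0,\infty)$, and that for some constant $K$

$$0\le w_j(r)\le K(1+r)^{-j},\qquad 0\le r\le\infty,\quad j=1,2. \tag{1}$$

This covers the usual choice $w_1=w_2=w$, with $w$ positive and continuous, $r^2w(r)$ bounded and $w(\infty)=0$.

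Given a sample $X$ of size $n$, let $\mathcal Y_m$ be the set of samples obtained by replacing at most $m$ of its points. The pair $(t,V)$ breaks down at $m$ unless it is defined throughout $\mathcal Y_m$, with $t$ bounded and the eigenvalues of $V$ bounded away from $0$ and $\infty$. The smallest such $m/n$ is the replacement breakdown point $\varepsilon^*(X;t,V)$ [see Donoho and Huber (1983)].

Tyler's (1994) uniform breakdown point $\varepsilon^{**}(X;\operatorname{med},\operatorname{mad}_k)$ is the smallest $m/n$ for which $|\mu_a|+|\log\sigma_a|$ fails to be bounded over all $Y\in\mathcal Y_m$ and all unit vectors $a$. For $p=1$ it is the ordinary breakdown point of $[\operatorname{med},\operatorname{mad}_k]$.

Let $c$ be the largest number of points of $X$ on one hyperplane. For $p=1$ this is the largest multiplicity. By Lemma 1, $\operatorname{mad}_k(a'X)>0$ for all $a$ exactly when $c<h$, that is, when $k\ge 2c-n$.

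**THEOREM 1.** *Let $p\ge1$ and $c<h$, and let the weights be as above. Then*

$$\varepsilon^{**}(X;\operatorname{med},\operatorname{mad}_k)=\varepsilon^*(X;t,V)=\min\{h-c,\;n-h+1\}/n. \tag{2}$$

*The minimum is $h-c=\lfloor (n-2c+k+2)/2\rfloor$ if $k\le c-1$, and it is $n-h+1=\lfloor (n-k+1)/2\rfloor$ if $k\ge c$.*

The case $p=1$ contains Lemma 1 of Gather and Hilker (1997) over its whole range of $k$. The two terms in (2) correspond to implosion and explosion. Their sum does not depend on $k$, so the best choice of $k$ balances them.

**COROLLARY 1.** *Under the assumptions of Theorem 1, the value* (2) *equals $\lfloor (n-c+1)/2\rfloor/n$ if and only if $k\in\{c-1,c\}$, or $n+c$ is even and $k\in\{c-2,c+1\}$. No affine equivariant pair of location and scatter statistics has a larger breakdown point at $X$.*

If $X$ is in general position and $n\ge p+1$, then $c=p$, and $c<h$ holds for $k=p-1$ and for $k=p$. Both choices therefore give the maximal breakdown point $\lfloor (n-p+1)/2\rfloor/n$. This is the multivariate result of Gather and Hilker.

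They also observed that Tyler's original proposal amounts to $k=2p-2$. For $X$ in general position, $p\ge2$ and $n\ge2p-1$, Theorem 1 shows that the resulting estimator has breakdown point exactly $\lfloor (n-2p+3)/2\rfloor/n$. This falls short of the maximum, except when $p=2$, or when $p=3$ and $n$ is odd.

Formula (2) is essentially known, and the contribution of this note is the proof. Zuo and Cui (2005) obtain the breakdown point of projection depth weighted scatter estimators, which include $V$; their index is our $k+1$. Zuo (2006) states the same formula for depth trimmed means and notes that $c$ can replace $p$ when the sample is not in general position.

Several ingredients below are also borrowed. Bounding the outlyingness of the good points and letting the weights control the others goes back to Donoho (1982), Donoho and Gasko (1992) and Tyler (1994). A constant like our $\rho$ appears in Zuo [(2006), equation (11)]. Measuring scale by intervals that contain a majority of the data is the idea of the shortest half [Rousseeuw and Leroy (1988)]. Contamination on a hyperplane or at one distant point is standard. The upper bound in Corollary 1 is due to Davies (1987) for samples in general position, and we repeat the usual equivariance argument for it.

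The derivation of Gather and Hilker has three stages. The first is a univariate calculation, which uses the breakdown point of the median and distinguishes cases for explosion. The second is Tyler's result that continuity in $a$ reduces $\varepsilon^{**}$ to the breakdown points in single directions. The third is Tyler's Theorem 3.1. Here Lemma 1 is applied with constants that do not depend on the direction, so no separate univariate calculation and no continuity argument are needed. One inequality, (3) below, prevents the implosion of both $\operatorname{mad}_k$ and $V$. One pigeonhole step gives explosion for every $k$, both for $[\operatorname{med},\operatorname{mad}_k]$ and for $t$. This comparison concerns the derivation of Gather and Hilker; no line by line comparison with the proofs of Tyler or of Zuo and Cui is claimed.

## APPENDIX

**PROOF OF LEMMA 1.** Since $\sigma$ is the mean of $d_{(h)}$ and a number in $[0,d_{(h)}]$, we have $\sigma\le d_{(h)}\le2\sigma$. The second inequality gives (a). An interval as in (b) omits fewer than $n/2$ points, so it contains both middle order statistics and hence $\mu$. Its length therefore bounds $h$ of the deviations $|z_i-\mu|$, and so is at least $d_{(h)}\ge\sigma$. □

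**PROOF OF THEOREM 1.** Choose $R$ with $\|x\|\le R$ for all $x$ in $X$. No $c+1$ points of $X$ lie on a hyperplane, so the convex hull of any $c+1$ of them contains a ball. There are finitely many such hulls, so one radius $\rho>0$ serves for all. Hence, for every unit vector $a$ and every real $b$,

$$\text{any } c+1 \text{ points of } X \text{ include a point } x \text{ with } |a'x-b|\ge\rho. \tag{3}$$

*No breakdown for $m<\min\{h-c,\,n-h+1\}$.* Let $Y\in\mathcal Y_m$, and call the unreplaced points good. There are at least $h$ good points, and any $h$ points of $Y$ include $c+1$ good ones. Lemma 1(b), applied to $[-R,R]$, bounds $|\mu_a|$ and $\sigma_a$ from above. Lemma 1(a) and (3), with $b=\mu_a$, bound $\sigma_a$ from below. For all $a$ we get

$$|\mu_a|\le R,\qquad \rho/2\le\sigma_a\le2R. \tag{4}$$

Thus there is no uniform breakdown. By (4),

$$r_i\le 4R/\rho\ \text{ for good } y_i,\qquad \|y_i\|=\sup_{\|a\|=1}|a'y_i|\le 2R(1+r_i)\ \text{ for all } y_i .$$

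Let $\eta>0$ be a lower bound for $w_1$ and $w_2$ on $[0,4R/\rho]$. Good points have weights at least $\eta$, so the denominators of $t$ and $V$ lie in $[\eta,nK]$. Now (1) gives $\|t\|\le T:=2nKR/\eta$, and hence $\|y_i-t\|\le(2R+T)(1+r_i)$. For every unit vector $a$ it follows that

$$\frac{\eta\rho^2}{nK}\le a'Va\le\frac{nK(2R+T)^2}{\eta}.$$

The upper bound uses (1) again. For the lower bound, keep only the term of the good point supplied by (3) with $b=a't$. None of these bounds depends on $Y$, so $(t,V)$ does not break down.

*Breakdown for $m=h-c$.* Take a hyperplane $H=\{x: a'x=b\}$, $\|a\|=1$, that contains $c$ points of $X$, and move $h-c$ other points onto it. Lemma 1(b), applied to $[b,b]$, gives $\mu_a=b$ and $\sigma_a=0$, which is uniform breakdown. Every point off $H$ has infinite outlyingness and weight zero, so $V$ is singular or undefined.

*Breakdown for $m=n-h+1$.* Replace $m$ points by copies of one point $y$. Only $h-1$ points of $X$ remain, so the interval in Lemma 1(a) must contain the projection of $y$. That is,

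$$|a'y-\mu_a|\le2\sigma_a\qquad\text{for all unit vectors } a. \tag{5}$$

Taking $a=y/\|y\|$ and letting $\|y\|\to\infty$ gives uniform breakdown. By (5), the copies of $y$ also have outlyingness at most $2$. Their share of the total weight in $t$ is therefore at least $\lambda=\inf_{[0,2]}w_1/(nK)>0$, and $\|t\|\ge\lambda\|y\|-R\to\infty$.

This proves (2). The last assertion follows from $n+k+1\le 2h\le n+k+2$, which gives $h-c\le n-h+1$ for $k\le c-1$ and the reverse inequality for $k\ge c$. □

**PROOF OF COROLLARY 1.** The integers $h-c$ and $n-h+1$ sum to $n-c+1$. Their minimum is $\lfloor (n-c+1)/2\rfloor$ exactly when they differ by at most $1$, that is, when $n+c\le2h\le n+c+2$. This is the stated condition on $k$.

For the upper bound, let $W$ be any affine equivariant scatter statistic and put $m=\lfloor (n-c+1)/2\rfloor$. Take a hyperplane $H$ containing $c$ points of $X$, and split the other points into two groups of size at most $m$. Let $A$ be the affine map that fixes $H$ pointwise and stretches the normal direction by $s>0$. Form $Y$ by applying $A$ to the first group only. Then $A^{-1}Y$ differs from $X$ only in the second group, so both samples belong to $\mathcal Y_m$. Since $\det W(Y)=s^2\det W(A^{-1}Y)$ for every $s$, the eigenvalues of $W$ cannot be bounded away from $0$ and $\infty$ on $\mathcal Y_m$. □
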